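# Distance and speed are the only universal LaSalle functions of saddle-point dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two quantities are known to be nonincreasing along the projected saddle-point dynamics of every convex-concave function: the distance to the saddle point and the speed. Cherukuri, Mallada, Low and Cortés obtained a strict Lyapunov function by adding their squares. We ask whether there are others. Consider any quantity determined by the location of the saddle point and by the saddle function near the current point, with no restriction on its form or on the derivatives it uses. We show that, if it is continuous along trajectories at generic states and never increases for any strongly convex-concave function, then at those states it is a monotone function of distance and speed. The same holds for Lagrangians of inequality-constrained convex programs in at least four variables. Consequently, a strict Lyapunov function for these programs that is given by a formula in finitely many derivatives must be discontinuous and must involve the saddle point. We also classify two families of functions that can be evaluated online. Finitely many adaptive gradient evaluations yield only functions of the speed, and knowledge of the modulus of convexity adds exactly one generator.

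## I. Introduction

Convergence proofs for saddle-point dynamics rest on quantities that do not increase along trajectories, usually called LaSalle functions. Two of them work for every convex-concave function and involve none of its constants: the distance $D$ to a saddle point, and the speed $S$, the norm of the vector field. Cherukuri, Mallada, Low and Cortés [1, Theorem 5.1] showed that, for Lagrangians with a strongly convex objective,
$$V_2=\tfrac12(D^2+S^2)$$
is a strict Lyapunov function, although neither summand is.

This function has two drawbacks. It jumps when a multiplier hits zero. It also cannot be evaluated without knowing the saddle point, which is an obstacle to self-triggered implementation [1, Section VI-B]. One might hope to repair it with a third ingredient, such as a cross term, a higher derivative, or the value of the Lagrangian. We show that no such ingredient exists.

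*Literature review.* The use of the distance goes back to [2]; see [4] for projected dynamics. The speed is the Krasovskii function of [3]. The monotonicity of both is a general property of maximal monotone flows [5], [6]. Other Lyapunov functions use constants of the problem. The mixed potentials of Brayton and Moser [7] need a modulus of convexity, and the quadratic functions of [8] need two-sided Hessian bounds.

Semidefinite programming can find or rule out Lyapunov functions within a prescribed quadratic family. This is done for minimization in [9], [10] and for convex-concave problems in [11]. We know of no earlier classification for saddle-point dynamics that is free of such an ansatz.

Our method borrows from three sources. Describing all Lyapunov functions of a class of systems through the order that the class generates is the approach of [12] for Markov chains. Realizing a given curve as a trajectory is studied for convex gradient flows in [13]. The gluing arguments in the appendix are elementary cases of Gromov's local flexibility [14].

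*Statement of contributions.* Our first contribution is the classification (Theorem 4.5). Its order-theoretic form needs no regularity of the LaSalle function, not even measurability. The key step shows that a curve with decreasing distance and speed is locally a trajectory. Our second contribution proves that both drawbacks of $V_2$ are unavoidable (Corollaries 5.1 and 5.2). Our third contribution, for dynamics without projection, classifies the LaSalle functions computed from finitely many gradient evaluations (Theorem 6.1) and those that may use a modulus of convexity (Theorem 6.2). An example shows that knowledge of the saddle value produces a new LaSalle function, so this information has to be excluded.

## II. Preliminaries

### A. Notation

Smooth means $C^\infty$. Two functions have the same *germ* at a point if they agree near it. Let $n\ge1$, $p+m\ge1$, and
$$\mathcal D=\mathbb R^n\times\mathbb R^p_{\ge0}\times\mathbb R^m .$$
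We write $w=(x,\lambda)$ with $\lambda=(y,z)$, and set $\Sigma=\operatorname{diag}(I_n,-I_{p+m})$ and $T_F=\Sigma\nabla F$. We fix a unit vector $e_x\in\mathbb R^n$ and a unit vector $e_\lambda\in\mathbb R^{p+m}$ with positive entries.

Let $\mathcal P$ be the cone of positive definite matrices. Let $\mathcal C$ be the cone of symmetric matrices whose $xx$ block is positive definite and whose $\lambda\lambda$ block is negative definite. A smooth function is *uniformly of type* $\mathcal P$ or $\mathcal C$ if its Hessian satisfies the corresponding inequalities with a uniform margin.

### B. Projected saddle-point dynamics

For a smooth $F$ that is convex-concave on $\mathcal D$, consider
$$\dot x=-\nabla_xF,\qquad \dot y=[\nabla_yF]_y^+,\qquad \dot z=\nabla_zF. \tag{1}$$
The projection replaces $\nabla_{y_j}F$ by zero for $j$ in the active set
$$\mathcal J=\{j\mid y_j=0,\ \nabla_{y_j}F<0\}.$$
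Let $X_F$ be the right-hand side of (1). This is the flow of a maximal monotone operator. Hence forward trajectories exist and are unique, their right derivative is $X_F$, and both $\|X_F\|$ and the distance to any saddle point are nonincreasing [5, Theorem 3.1], [6].

## III. Problem statement

Fix $w_*=(x_*,y_*,z_*)\in\mathcal D$. We study two classes.

- $\mathfrak S(w_*)$ consists of the smooth $F$ that are uniformly of type $\mathcal C$ on $\mathcal D$ and have saddle point $w_*$. If $p\ge1$, we assume $n\ge2$.
- $\mathfrak L(w_*)$ consists of the Lagrangians $F=f(x)+y^\top g(x)$ whose only saddle point is $w_*$, with $f$ and all $g_j$ smooth and strongly convex. Here $m=0$, $n\ge4$, and $y_*$ has at most $n$ positive entries.

A LaSalle function for a larger class restricts to these, so choosing small classes only strengthens the results.

A *state* is a pair $(F,w)$ with $F$ in the class and $w\in\mathcal D\setminus\{w_*\}$. We write
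$$d=x-x_*,\qquad D=\|w-w_*\|,\qquad S=\|X_F(w)\|.$$
A real function $V$ of the state is *local* if it depends only on $w$ and on the germ of $F$ at $w$. It may thus use $w_*$, the value $F(w)$, and all derivatives of $F$ at $w$. It is a *LaSalle function* if it is nonincreasing along the trajectories of every $F$ in the class. It is *strict* if, moreover, its upper right derivative is negative at every state.

Suppose that every $j$ satisfies $y_j>0$ or $j\in\mathcal J$. Freezing $y_j$ for $j\in\mathcal J$ then gives a smooth trajectory through $w$, defined for small positive and negative times. We call such a state *regular* if, in addition:

- for $\mathfrak S$, either $\mathcal J=\emptyset$ or $d,\dot x$ are linearly independent;
- for $\mathfrak L$, the vectors $d,\dot x,\ddot x$ are linearly independent.

For $\mathfrak S$ with $p=0$, every state is regular. At a regular state,
$$D\dot D\le-(T_F(w)-T_F(w_*))^\top(w-w_*)<0,\qquad S\dot S=-\dot x^\top\nabla_{xx}F\,\dot x+\dot\lambda^\top\nabla_{\lambda\lambda}F\,\dot\lambda<0. \tag{2}$$

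Our goal is to find all local LaSalle functions. Write $a\succeq b$ if state $b$ can be reached from state $a$ by finitely many moves of two kinds:

1. follow a trajectory forward;
2. replace $F$ by a member of the class with the same germ at the current point.

Then $a\succeq b$ implies $V(a)\ge V(b)$ for every local LaSalle function. It therefore suffices to understand this order.

## IV. Distance and speed generate all local LaSalle functions

We first determine which germs are compatible with the saddle point $w_*$.

**Lemma 4.1** *(Extension of germs):*

(i) Let $F$ be smooth near $w\in\mathcal D$, with $\nabla^2F(w)\in\mathcal C$ and $T_F(w)^\top(w-w_*)>0$. Then some member of $\mathfrak S(w_*)$ has the same germ at $w$.

(ii) Let $f,g_1,\dots,g_p$ be smooth near $x\ne x_*$, with positive definite Hessians. Suppose
$$\delta_j:=\nabla g_j(x)^\top d-g_j(x)>0\quad(1\le j\le p),\qquad \delta_0:=\nabla f(x)^\top d+y_*^\top g(x)>0. \tag{3}$$
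Then some member of $\mathfrak L(w_*)$ has these germs at $x$.

(iii) Let $w\in\mathcal D$ with $x\neq x_*$, and let $\tau^\top(w-w_*)>0$. Then each class contains an $F$ with $T_F(w)=\tau$. If $\tau_x,d$ are independent and $\tau_{y_j}>0$ whenever $y_j=0$, the state can be taken regular.

Conversely, every state with $x\ne x_*$ satisfies the hypotheses of (i) or (ii), according to its class.

*Proof.* (i) Lemma A.1 gives $H\in\mathcal C$ with $\Sigma H(w-w_*)=T_F(w)$. Up to an additive constant, the quadratic function with Hessian $H$ and critical point $w_*$ has the same value and gradient at $w$ as $F$. Insert the germ of $F$ into it by Lemma A.2, without changing it near $w_*$.

(ii) Values and gradients at two distinct points can be interpolated by a smooth strongly convex function if each value lies strictly above the other tangent plane. To see this, subtract $\epsilon\|\cdot\|^2$ from the data, mollify the maximum of the two tangent planes, and add $\epsilon\|\cdot\|^2$ back.

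We prescribe for $g_j$ a value $c_j$ and a gradient $b_j$ at $x_*$. Take $c_j=0$ if $(y_*)_j>0$, and $c_j\in(-\delta_j,0)$ otherwise. Take $b_j^\top d$ slightly smaller than $g_j(x)-c_j$, with the vectors $\{b_j\mid (y_*)_j>0\}$ independent. These data can be interpolated.

For $f$, prescribe the gradient $b_0=-\sum_j(y_*)_jb_j$ at $x_*$. The number $(\nabla f(x)-b_0)^\top d$ is close to $\delta_0$, hence positive, so a compatible value at $x_*$ exists. The resulting program satisfies the optimality conditions at $w_*$ with independent active gradients. Its saddle point is therefore unique. Now insert the given germs by Lemma A.2.

(iii) For $\mathfrak S$, use (i). For $\mathfrak L$, set $g(x)=-\tau_y$, choose $\nabla g_j(x)$ so that $\delta_j>0$ is small, and set $\nabla f(x)=\tau_x-\sum_jy_j\nabla g_j(x)$. Then
$$\delta_0=\tau^\top(w-w_*)-\sum_jy_j\delta_j>0,$$
so (ii) applies with any positive definite Hessians. When $\dot x\neq0$, varying $\nabla^2f(x)$ moves $\ddot x$ through an open half-space. This gives regularity.

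The converse follows from strong convexity and the optimality conditions at $w_*$. ∎

The next result is the heart of the classification. Along an interior trajectory we have $\frac{d}{dt}F=\|\dot\lambda\|^2-\|\dot x\|^2$, and (2) holds at regular states. These turn out to be the only local restrictions on a generic curve.

**Proposition 4.2** *(Curves that are locally trajectories):* Let $w:[0,t_f]\to\operatorname{int}\mathcal D$ be smooth, with
$$(w-w_*)^\top\dot w<0,\qquad \dot w^\top\ddot w<0. \tag{4}$$
For $\mathfrak L$, assume also that $d,\dot x,\ddot x$ are independent at all times. Suppose that the curve is a trajectory of a member $F_1$ of the class near $t=0$, and of a member $F_2$ near $t=t_f$. Suppose finally that $F_2(w(t_f))=\varphi(t_f)$, where
$$\varphi(t)=F_1(w(0))+\int_0^t\big(\|\dot\lambda\|^2-\|\dot x\|^2\big)\,ds .$$
Then $(F_1,w(0))\succeq(F_2,w(t_f))$.

*Proof.* We assign to each $t$ a germ at $w(t)$, using the given germs at the ends. We do so in such a way that, for each $t$, one member of the class has the assigned germ at $w(s)$ for all $s$ near $t$, and has $w(\cdot)$ as a trajectory there. Compactness of $[0,t_f]$ then gives the required chain of moves.

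For $\mathfrak S$, prescribe along the curve the value $\varphi$ and the gradient $\pi=-\Sigma\dot w$. Then $\dot\varphi=\pi^\top\dot w$. By (4) and Lemma A.1, at each time some $H\in\mathcal C$ satisfies $\Sigma H\dot w=-\ddot w$, that is, $H\dot w=\dot\pi$. Lemma A.3 supplies the germs. They extend to members of the class by (4) and Lemma 4.1(i).

For $\mathfrak L$, the value of $g_j$ at $x(t)$ must be $\dot y_j$. We look for gradients $G_j(t)$ satisfying
$$\begin{gathered}
G_j^\top\dot x=\ddot y_j,\qquad \kappa_j:=\dddot y_j-G_j^\top\ddot x>0,\qquad \delta_j:=G_j^\top d-\dot y_j>0,\\
\sum_jy_j\kappa_j<-\dot w^\top\ddot w,\qquad \sum_jy_j\delta_j<-(w-w_*)^\top\dot w .
\end{gathered} \tag{5}$$
For $f$ we then prescribe the value $\varphi_0=\varphi-y^\top\dot y$ and the gradient $\pi_0=-\dot x-\sum_jy_jG_j$. The equalities in (5) imply
$$\begin{gathered}
\dot G_j^\top\dot x=\kappa_j,\qquad \dot\varphi_0=\pi_0^\top\dot x,\qquad \dot\pi_0^\top\dot x=-\dot w^\top\ddot w-\sum_jy_j\kappa_j,\\
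\pi_0^\top d+y_*^\top\dot y=-(w-w_*)^\top\dot w-\sum_jy_j\delta_j .
\end{gathered} \tag{6}$$
By (6), strong convexity and (3), the constraint gradients of $F_1$ and $F_2$ satisfy (5) near the respective ends.

There is also a smooth solution of (5) on the whole interval. Indeed, since $d,\dot x,\ddot x$ are independent, we may prescribe $\kappa_j$ and $\delta_j$ to be small positive constants. At each time, (5) is a convex condition on $(G_1,\dots,G_p)$. A partition of unity thus gives a solution that agrees with the given gradients near the ends.

Now $\dot G_j^\top\dot x>0$ and $\dot\pi_0^\top\dot x>0$. Lemmas A.1 and A.3, applied along $x(\cdot)$ with the cone $\mathcal P$, supply germs of $f$ and $g_j$. They satisfy (3) by (5) and (6), so Lemma 4.1(ii) extends them. By construction, $w(\cdot)$ solves (1) for these germs. ∎

We next show that such curves exist.

**Lemma 4.3** *(Connecting interior states):* Let $a_i=(F_i,w_i)$, $i=1,2$, be regular states with $w_i\in\operatorname{int}\mathcal D$. If $D_1>D_2$ and $S_1>S_2$, then $a_1\succeq a_2$.

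*Proof.* We choose first a path and then the speed along it.

*The path.* Consider paths $c(r)=w_*+r\omega(r)$, with $r$ decreasing from $D_1$ to $D_2$ and
$$\omega(r)\in U_r:=\{\omega\mid \|\omega\|=1,\ w_*+r\omega\in\operatorname{int}\mathcal D\}.$$
By (2), the trajectories through $w_1$ and $w_2$ locally have this form.

Each $U_r$ contains the arc $\omega_\vartheta=(\cos\vartheta\,e_x,\sin\vartheta\,e_\lambda)$, $0<\vartheta<\pi$. Each $U_r$ is also connected: move $\omega_\lambda$ along a segment to $e_\lambda$, adjusting the length of $\omega_x$ to keep the norm equal to one. A compact path in $U_r$ lies in $U_{r'}$ for $r'$ near $r$, so it can be traversed while the radius decreases by an arbitrarily small amount. Hence there is a smooth path that starts along the first trajectory, has $\omega=\omega_{\pi/4}$ on a middle interval, and ends along the second trajectory.

Let $\Theta$ be the running integral of $(\|d\lambda\|^2-\|dx\|^2)/\|dc\|$ along the path, and let $\Theta_f$ be its final value. On the arc $\omega_\vartheta$ at fixed radius,
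$$d\Theta=r\cos2\vartheta\,|d\vartheta| .$$
An excursion from $\pi/4$ to $\pi/4\mp\alpha$ and back, with $0<\alpha<\pi/4$ and at nearly constant radius, therefore changes $\Theta$ by nearly $\pm2r\sin^2\alpha$. Given $M>0$, we insert finitely many excursions so that $\Theta$ exceeds $M$ somewhere, falls below $-M$ somewhere, and satisfies $|\Theta_f|<1$.

For $\mathfrak L$, note that dependent triples of vectors in $\mathbb R^n$ form a finite union of manifolds of codimension at least $n-2\ge2$. By the jet transversality theorem [15], an arbitrarily small perturbation away from the ends makes $d,x',x''$ independent along the whole path. This property does not depend on the parametrization. The strict decrease of the distance and the inequalities for $\Theta$ persist.

*The speed.* Consider smooth speed profiles $s$ that have negative derivative along the path and agree near its ends with the speeds of the two trajectories. Each profile gives a curve satisfying (4), with
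$$\int\big(\|\dot\lambda\|^2-\|\dot x\|^2\big)\,dt=\int s\,d\Theta .$$
The profiles form a convex set, so the values of this integral form an interval. They approximate the step from $S_1$ to $S_2$ at any interior point $\sigma$ of the path, for which the integral equals
$$S_2\Theta_f+(S_1-S_2)\Theta(\sigma).$$
For large $M$, the interval therefore contains $F_2(w_2)-F_1(w_1)$. Proposition 4.2 applies. ∎

It remains to deal with the projection.

**Lemma 4.4** *(Leaving and reaching a face):* Let $a$ be regular, let $j\in\mathcal J$, and let $\epsilon>0$. There are regular states $a^-\succeq a\succeq a^+$ with active set $\mathcal J\setminus\{j\}$ whose distances and speeds are within $\epsilon$ of those of $a$.

*Proof.* Let $w(t)$, $|t|\le t_0$, be the smooth trajectory through $a$. Take $t_0$ so small that its states are regular, with the same active set, and with distance and speed within $\epsilon/2$ of those of $a$.

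Fix a sign $\pm$. Since $d$ and $\dot x$ are independent, there is a vector $e$ with $e^\top d(0)>0$ and $\pm e^\top\dot x(0)>0$. Shrink $t_0$ so that $e^\top(x(\pm t_0)-x(0))>0$. Put
$$\tilde F=F+y_j\,\psi\big(e^\top(x-x(0))\big),$$
where $\psi$ is smooth and convex and vanishes on a neighborhood of $(-\infty,0]$. The added term is convex in $x$ on $\mathcal D$, linear in $\lambda$, and zero for $x$ near $x_*$ or $x(0)$. Thus $\tilde F$ belongs to the class and has the same germ at $w(0)$.

On the face $y_j=0$, only the $y_j$ component of the gradient has changed. Let $\theta(t)=\nabla_{y_j}\tilde F(w(t))$. We have $\theta(0)<0$, and we choose $\psi$ so large that $\theta(\pm t_0)>0$.

For the plus sign, let $t'$ be the largest time such that $\theta\le0$ on $[0,t']$. The trajectory of $\tilde F$ follows $w(\cdot)$ until $t'$. It has $y_j>0$ at times arbitrarily soon afterwards, since otherwise $t'$ would not be maximal. At those times $y_j$ and $\dot y_j$ tend to zero, so the point, $\dot x$, $\ddot x$ and $S$ tend to their values at $w(t')$. One of these states serves as $a^+$.

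For the minus sign, let $t'<0$ be the largest zero of $\theta$ in $[-t_0,0]$. Take $t''$ slightly larger than $t'$, so that $\theta(t'')$ is small and negative. Starting at $w(t'')$, integrate backward for a short time with $y_j$ no longer frozen. This gives a state with $y_j>0$. Its forward trajectory hits the face at $w(t'')$ and then follows $w(\cdot)$ to $w(0)$. As $t''\downarrow t'$ and the integration time tends to zero, the same convergence holds as before. This gives $a^-$. ∎

**Theorem 4.5** *(Classification of local LaSalle functions):* Let $V$ be a local LaSalle function for $\mathfrak S(w_*)$ or $\mathfrak L(w_*)$.

(i) If $a_1,a_2$ are regular states with $D_1>D_2$ and $S_1>S_2$, then $V(a_1)\ge V(a_2)$.

(ii) Suppose that $V$ is continuous along trajectories at regular states. Then there is a continuous $\Phi:(0,\infty)^2\to\mathbb R$, nondecreasing in each argument, such that
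$$V=\Phi(D,S)\quad\text{at every regular state.}$$

Conversely, every such $\Phi(D,S)$ is a local LaSalle function.

*Proof.* Repeated use of Lemma 4.4 gives regular interior states $a_1',a_2'$ with $a_1\succeq a_1'$ and $a_2'\succeq a_2$ that still satisfy the strict inequalities. Lemma 4.3 gives $a_1'\succeq a_2'$. This proves (i).

For (ii), suppose only that $D_1\ge D_2$ and $S_1\ge S_2$. By (2), part (i) applies after moving $a_1$ slightly backward along its trajectory. Continuity gives $V(a_1)\ge V(a_2)$. Hence $V$ is a nondecreasing function $\Phi$ of $(D,S)$. All positive pairs occur by Lemma 4.1.

Finally, let $a(t)$ be the trajectory through a regular state. For small $t>0$, the values of $\Phi$ near the pair $(D,S)$ of $a(0)$ lie between $V(a(t))$ and $V(a(-t))$. Thus $\Phi$ is continuous. The converse was recalled in Section II-B. ∎

## V. Consequences for strict Lyapunov functions

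We call $V$ a *formula of finite order* if
$$V(F,w)=\mathcal V\big(w,F(w),\nabla F(w),\dots,\nabla^kF(w)\big)$$
for some $k$ and $\mathcal V$. The function $V_2$ is such a formula, with $\mathcal V$ discontinuous on the boundary of $\mathcal D$ and dependent on $w_*$. We show that both features are necessary.

We use the following observation. Every state is a limit of regular interior states, with convergence of all derivatives at the base point. To see this, move $w$ slightly so that $y>0$ and $x\ne x_*$. For $\mathfrak L$, also add to $f$ a small function supported near $x$, adjusting first $\dot x$ and then $\ddot x$.

**Corollary 5.1** *(The discontinuity is unavoidable):* Let $p\ge1$, and let $V$ be a LaSalle function for either class, given by a continuous formula of finite order. On the states with $D>\min_j(y_*)_j$, the function $V$ depends on $D$ alone. In particular, for $\mathfrak L(w_*)$ with $y_*\neq0$, it fails to be strict for every program in the class.

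*Proof.* Let $\Phi$ be given by Theorem 4.5. Approximation by regular interior states gives
$$V(F,w)=\Phi\big(D,\|T_F(w)\|\big)\quad\text{at every state.} \tag{7}$$
Fix $j$ and $D>(y_*)_j$. Choose $w$ at distance $D$ with $x\ne x_*$, $y_j=0$, and all other entries of $y$ positive. Choose a unit vector $\tau^0$ with zero $y_j$ entry, with $\tau^0_x,d$ independent, and with $c:=(w-w_*)^\top\tau^0>0$.

Let $\tau$ be $S\tau^0$ with its $y_j$ entry replaced by $\eta>0$. If $\eta\,(y_*)_j<cS$, Lemma 4.1(iii) gives a regular state with $T_F(w)=\tau$. Its speed is $S$. Comparing Theorem 4.5 with (7), we get
$$\Phi(D,S)=\Phi\big(D,\sqrt{S^2+\eta^2}\big).$$
Since $c$ does not depend on $S$, the function $\Phi(D,\cdot)$ is constant.

For the last claim, choose $i$ with $(y_*)_i>0$. Choose $D>\min_j(y_*)_j$ at which the monotone function $\Phi$ is differentiable. Obtain $w$ from $w_*$ by adding $D$ to its $y_i$ entry. At this state $\dot D=g_i(x_*)=0$, so $V$ has zero right derivative. ∎

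**Corollary 5.2** *(The saddle point is needed):* Let $V$ be a local LaSalle function on the union of the classes $\mathfrak S(w_*)$, or of the classes $\mathfrak L(w_*)$, over all admissible $w_*$. Thus $V$ cannot use $w_*$. If $V$ is continuous along trajectories at regular states, then it is a function of $S$ alone at these states. In the Lagrangian case, if $V$ is a formula of finite order that is continuous for $y>0$, then it is not strict.

*Proof.* For each $w_*$, Theorem 4.5 gives a function $\Phi_{w_*}$. Fix $D,S>0$. Set $e=(e_x,0)$ and
$$w^\pm=w_*+\tfrac{D}{\sqrt2}(\pm e_x,e_\lambda).$$
Choose regular states of speed $S$ at $w^+$ and $w^-$, and translate the first germ by $2se$.

The hypotheses of Lemma 4.1(i),(ii) and regularity are open conditions. For small $|s|$, both germs therefore define regular states for the saddle point $w_*$ and also for the saddle point $w_*+se$. Their base points are equidistant from $w_*+se$, so $V$ takes the same value on them. Hence
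$$\Phi_{w_*}\big(\|w^++2se-w_*\|,S\big)=\Phi_{w_*}(D,S).$$
Thus $\Phi_{w_*}$ is locally constant in $D$, and so independent of $D$. Each of these germs serves all nearby admissible saddle points, and the admissible saddle points form a connected set. So $\Phi_{w_*}=\Phi$ does not depend on $w_*$ either.

Under the last hypothesis, approximation gives $V=\Phi(S)$ at all interior states. Choose $S$ where $\Phi$ is differentiable. Lemma 4.1(iii) gives an interior state with this speed and with $\nabla_xF=0$. There $\dot S=0$, so $V$ has zero derivative. ∎

Theorem 4.5 allows $V$ to use the location of the saddle point. One more number is enough to break it.

**Example 5.3** *(A third function from the saddle value):* Let $p=0$, and put
$$\psi=\frac{F(w)-F(w_*)}{S}-\|z-z_*\|,\qquad W=D^2-\tfrac89\max\{\psi,0\}^2 .$$
Convexity in $x$ and the inequality $F(x_*,z)\le F(w_*)$ give $\frac d{dt}D^2\le-2S\psi$. Where $\psi>0$, we have $F(w)>F(w_*)$. Since $S$ is nonincreasing, setting $\beta=\|\dot z\|/S$ gives
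$$\dot\psi\ge S(2\beta^2-1-\beta)\ge-\tfrac98S .$$
Hence $W$ is a LaSalle function. It is not a function of $D$ and $S$. For $F=\frac12(\|x\|^2-\|z\|^2)$ we have $S=D$ everywhere, whereas $W=D^2$ when $x=0$ and $W<D^2$ when $z=0$. •

## VI. LaSalle functions that can be evaluated online

In this section $p=0$, and $\mathfrak S$ denotes the union of the classes $\mathfrak S(w_*)$. We consider two ways of compensating for not knowing the saddle point.

### A. Additional gradient evaluations

An algorithm may probe the vector field at other points, for instance at the extragradient point $w+X_F(w)$. We model this by
$$v_0=X_F(w),\qquad v_i=X_F\big(w+h_i(v_0,\dots,v_{i-1})\big),\qquad V(F,w)=\Psi(v_0,\dots,v_k). \tag{8}$$
The maps $h_i$ and $\Psi$ are $C^1$ where $v_0\neq0$. We assume that no point is probed twice: at every state, the offsets $h_0=0,h_1,\dots,h_k$ are distinct. The offsets may be arbitrarily large.

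**Theorem 6.1** *(Finitely many evaluations yield only the speed):* If (8) is a LaSalle function for $\mathfrak S$, then $V=\Phi(S)$ for a nondecreasing $C^1$ function $\Phi$.

*Proof.* Let $\Omega$ be the set of tuples $(v_0,\dots,v_k)$ produced by states. It is open, because the probed points are distinct and the gradients near them can be corrected by small bump functions.

By Lemma A.2, the Hessians at the probed points can be replaced by arbitrary $H_i\in\mathcal C$ without changing the tuple. Along the trajectory,
$$\dot v_i=-\Sigma H_i(v_0+\dot h_i),\qquad \sum_i\nabla_{v_i}\Psi^\top\dot v_i\le0 .$$
Fix $i$ and let $H_l\to0$ for all $l\ne i$. Then $\dot v_l\to0$ for $l\neq i$, and $\dot v_i\to-\Sigma H_iv_0$. By Lemma A.1, $\nabla_{v_i}\Psi^\top u\ge0$ whenever $u^\top v_0>0$. Therefore
$$\nabla_{v_i}\Psi=\kappa_iv_0,\qquad\kappa_i\ge0 .$$
In particular, within $\Omega$ the value of $\Psi$ is unchanged by rotating $v_0$, and by translating any $v_i$, $i\geq 1$, orthogonally to $v_0$.

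Fix $i\ge1$ and take a nearby vector $v_0'\ne v_0$ of the same norm. Every small vector can be written as $u+u'$, with $u\perp v_0$ and $u'\perp v_0'$ both small. Translate $v_i$ by $u$, rotate $v_0$ to $v_0'$, translate $v_i$ by $u'$, and rotate back. This shows that $\nabla_{v_i}\Psi=0$ on $\Omega$.

Two states with the same $v_0$ can be translated to the same base point. The segment joining their saddle functions then gives a $C^1$ path in $\Omega$ with $v_0$ fixed. Hence $V$ is a $C^1$ function of $v_0$ alone. Its gradient is a nonnegative multiple of $v_0$, which proves the claim. ∎

Such a formula is never strict on the equality-constrained Lagrangians $f(x)+z^\top(Ax-b)$ of [1, Section VI]. Subtracting $\epsilon\|z\|^2$ and letting $\epsilon\to0$ shows that $V=\Phi(S)$ for them too, and $\dot S=0$ at every non-equilibrium point where $\nabla_xF=0$.

### B. A known modulus of convexity

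For $\mu>0$, let $\mathfrak S_\mu$ consist of the $F$ with $F-\frac\mu2\|x\|^2\in\mathfrak S$. Consider the mixed potential of Brayton–Moser type [7]
$$B=\frac{S^2}{2\mu}-F .$$
By (2), $\dot B\le-\|\dot z\|^2$. Hence $B+S^2/(2\mu)$ has derivative at most $-S^2$, and it does not involve $w_*$. We show that $B$ is the only new generator.

**Theorem 6.2** *(The modulus adds exactly one generator):* Let $V$ be a local LaSalle function for $\mathfrak S_\mu$ that is invariant under simultaneous translation of $F$ and $w$. If two states satisfy $S_1>S_2$ and $B_1>B_2$, then $V(F_1,w_1)\ge V(F_2,w_2)$.

*Proof.* We construct a smooth nonvanishing velocity $v(t)$ that agrees near its ends with the velocities of the two trajectories and satisfies
$$-v^\top\dot v>\mu\|v_x\|^2,\qquad \int\big(\|v_z\|^2-\|v_x\|^2\big)\,dt=F_2(w_2)-F_1(w_1). \tag{9}$$

This suffices. Integrate $v$ from $w_1$, and translate the second state to the end of the resulting curve. The inequality in (9) lets us apply Lemma A.1 with $u=-\dot v-\mu(v_x,0)$. Lemma A.3 then gives germs of $F-\frac\mu2\|x\|^2$ along the curve. Each germ extends to a member of $\mathfrak S$ by inserting it into its own quadratic Taylor polynomial with Lemma A.2. We conclude as in Proposition 4.2.

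To construct $v$, use the parameter $\sigma=\|v\|^2/(2\mu)$, which decreases from $\sigma_1$ to $\sigma_2$. Describe $v$ by its direction $\omega(\sigma)$ and by $\kappa(\sigma)=-\|v\|^2\,dt/d\sigma>0$. Then (9) becomes
$$\kappa\|\omega_x\|^2<1,\qquad \int_{\sigma_2}^{\sigma_1}\kappa\,\big(1-2\|\omega_x\|^2\big)\,d\sigma=-(\sigma_1-\sigma_2)+(B_1-B_2).$$
Choose a smooth $\omega$ that has the prescribed behavior near the ends, equals $(0,e_\lambda)$ on a short interval, and equals $(e_x,0)$ on an interval of length greater than $\sigma_1-\sigma_2-\frac12(B_1-B_2)$.

The admissible functions $\kappa$ form a convex set, on which the integral is affine. Taking $\kappa$ large on the short interval makes the integral arbitrarily large. Taking $\kappa$ close to one on the long interval, and small elsewhere except very near the ends, makes it smaller than the target. Some admissible $\kappa$ therefore attains the target. ∎

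## VII. Conclusions

We have shown that distance and speed generate all local LaSalle functions at regular states, both for strongly convex-concave functions and for Lagrangians of inequality-constrained programs. The discontinuity of the Lyapunov function of [1] and its dependence on the saddle point are thus inherent in the problem. Without projection, further gradient evaluations add nothing to the speed, whereas a modulus of convexity or the saddle value yields a new function. We have not classified the functions that use the saddle value. Nor have we treated Lagrangians in fewer than four variables, or classes with only affine constraints, where a germ already determines the constraints globally.

## Appendix

Throughout, $\mathcal K$ denotes either $\mathcal P$ or $\mathcal C$.

**Lemma A.1** *(Hessians with a prescribed action):* If $u^\top v>0$, there are $P\in\mathcal P$ and $H\in\mathcal C$ with $Pv=u$ and $\Sigma Hv=u$.

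*Proof.* Take
$$P=\frac{uu^\top}{u^\top v}+I-\frac{vv^\top}{\|v\|^2}.$$
For $H$, assume $v_\lambda\ne0$; the case $v_x\neq0$ is symmetric. Set
$$H=\begin{bmatrix}\epsilon I&R\\R^\top&-Q\end{bmatrix},\qquad R=\frac{(u_x-\epsilon v_x)v_\lambda^\top}{\|v_\lambda\|^2}.$$
It remains to solve $Qv_\lambda=u_\lambda+R^\top v_x$ with $Q\in\mathcal P$. The inner product of the right-hand side with $v_\lambda$ is $u^\top v-\epsilon\|v_x\|^2$. This is positive for small $\epsilon>0$, so the first part applies. ∎

**Lemma A.2** *(Inserting a germ):* Let $E^0$ be uniformly of type $\mathcal K$. Let $E$ be smooth near $q$, with the same value and gradient at $q$ as $E^0$, and with $\nabla^2E(q)\in\mathcal K$. For every neighborhood $U$ of $q$, some function uniformly of type $\mathcal K$ equals $E$ near $q$ and equals $E^0$ outside $U$.

*Proof.* Let $r$ be the distance to $q$. Take a smooth $\theta:\mathbb R\to[0,1]$ equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. For small $\epsilon$, put $\chi=\theta(\log r/\log\epsilon)$. Then
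$$r\|\nabla\chi\|+r^2\|\nabla^2\chi\|=O(1/|\log\epsilon|).$$
The difference $E-E^0$ is $O(r^2)$, and its gradient is $O(r)$. The Hessian of $E^0+\chi(E-E^0)$ is therefore
$$(1-\chi)\nabla^2E^0+\chi\nabla^2E+O(1/|\log\epsilon|).$$
The claim follows for small $\epsilon$ by convexity of $\mathcal K$. ∎

**Lemma A.3** *(Germs along a curve):* Let $\gamma,\varphi,\pi$ be smooth on a neighborhood of $[0,t_f]$, with $\dot\gamma\ne0$ and $\dot\varphi=\pi^\top\dot\gamma$. Suppose that for each $t$ some $H\in\mathcal K$ satisfies $H\dot\gamma(t)=\dot\pi(t)$. Call a smooth function $E$ *adapted at* $t$ if $\nabla^2E(\gamma(t))\in\mathcal K$ and, for $s$ near $t$,
$$E(\gamma(s))=\varphi(s),\qquad\nabla E(\gamma(s))=\pi(s).$$
Given functions adapted at $0$ and at $t_f$, there are functions $E_t$ adapted at each $t$, with the given germs at the ends, such that $E_t$ and $E_s$ have the same germ at $\gamma(s)$ for all $s$ near $t$.

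*Proof.* Points near $\gamma(t)$ have unique smooth coordinates $\gamma(s)+\xi$, with $s$ near $t$ and $\xi\perp\dot\gamma(s)$. With $H$ chosen for the time $t$, define
$$E(\gamma(s)+\xi)=\varphi(s)+\pi(s)^\top\xi+\tfrac12\xi^\top H\xi .$$
This function has the required values and gradients along the curve. Its Hessian at $\gamma(t)$ maps $\dot\gamma(t)$ to $\dot\pi(t)$, and its quadratic form agrees with that of $H$ on $\dot\gamma(t)^\perp$. By symmetry, it equals $H$. So $E$ is adapted at $t$, and hence at nearby times.

Cover $[0,t_f]$ by finitely many intervals carrying adapted functions $E^\alpha$. Take a subordinate partition of unity $\chi_\alpha$ that gives weight one to the prescribed functions near the ends. For $s$ near $t$ and small $\xi$, set
$$E_t(\gamma(s)+\xi)=\sum_\alpha\chi_\alpha(s)\,E^\alpha(\gamma(s)+\xi).$$
The $E^\alpha$ agree to first order along the curve. Hence $E_t$ has the required values and gradients, and its Hessian on the curve is $\sum_\alpha\chi_\alpha\nabla^2E^\alpha\in\mathcal K$. The formula does not involve $t$, which gives the agreement of germs. ∎
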